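# Note on the Wild Bootstrap in the Far Tail of the High-Dimensional Spatial-Sign Test: A Sharp Threshold near Sphericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far into the tail the Rademacher wild bootstrap of Zhao and Feng (2026) estimates the null law of the spatial-sign statistic, and whether another method can go further. We take $p\to\infty$ with $p/n\to0$, and elliptical data satisfying an inverse-moment condition. The scatter matrix is the identity plus finitely many spikes $\gamma_a\sqrt{p/n}$ with $\gamma_a<1$. At the point $\beta\sqrt{n/2}$ with $\beta<1$, the logarithm of the ratio of the bootstrap tail probability to the true one is asymptotically $N(-\sigma_\beta^2/2,\sigma_\beta^2)$, where $\sigma_\beta^2=-\frac12\log(1-\beta^2)-\frac12\beta^2$. A minimax lower bound over Gaussian models in this class shows that no estimator improves on the spread $\sigma_\beta$. For $\beta>1$, every estimator is wrong by a factor exponential in $p$, with non-vanishing probability, at some model in the class. For spherical Gaussian data with $n^{1/3}\ll p\ll n$, the size of the bootstrap test then exceeds its nominal level by such a factor.

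## 1 Introduction

Tests for a high-dimensional mean vector are often run many times in one study, for example once for each gene. A multiplicity correction then pushes the working level far below 5%. At such levels, what matters is the relative error of an estimated tail probability, which convergence in distribution does not control.

Many of these tests rest on quadratic forms (Bai and Saranadasa, 1996; Chen and Qin, 2010). Wang, Peng and Li (2015) obtained a robust version by applying a quadratic form to spatial signs. Its null law need not be normal, and Zhou et al. (2019) proposed a chi-square approximation. Building on Wang and Xu (2022), Zhao and Feng (2026) described the possible limits and proposed a wild bootstrap with signs centred at the spatial median. Feng and Wang (2026) developed a two-sample wild bootstrap. The guarantees for these bootstraps concern fixed levels.

Relative errors have been studied in other settings. Jing, Feuerverger and Robinson (1994) treated the bootstrap for scalar statistics. Fang, Liu and Shao (2021) proved a Cramér-type theorem for quadratic forms in fixed dimension. A recent preprint (arXiv:2612.20356) gives bootstrap relative-error bounds for maxima of self-normalized sums. We know of no earlier result that locates the breakdown of the bootstrap for a quadratic statistic in growing dimension, or that shows the breakdown to be unavoidable.

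We do both for nearly spherical elliptical data with $1\ll p\ll n$. First, we show that the bootstrap tail probability at $x$ has vanishing relative error if $x=o(\sqrt n)$, and a log-normal relative error if $x\sim\beta\sqrt{n/2}$ with $0<\beta<1$. For $\beta>1$ and spherical data, it is exponentially too small. Second, we prove matching lower bounds for all estimators. They show that the range $o(\sqrt n)$, the variance of the log-normal error and the threshold $\sqrt{n/2}$ cannot be improved.

The analysis borrows from two sources. Given the data, a Rademacher bootstrap tail resembles the partition function of a spin glass. Our variance $\sigma_\beta^2$ is the one found by Aizenman, Lebowitz and Ruelle (1987) for the Sherrington–Kirkpatrick model. The exponent above the threshold comes from the spherical model of Kosterlitz, Thouless and Jones (1976). The lower bounds use covariance spikes that cannot be detected consistently. Their likelihood ratios were found by Onatski, Moreira and Hallin (2013, 2014) for $p/n\to c>0$; see also the second-moment approach of Perry et al. (2018). We prove the version needed for $p/n\to0$, jointly with the bootstrap tail.

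Section 2 sets up the model and describes the null tail. Section 3 treats the bootstrap, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Spatial Sign based Test

Let $X_i=\mu+r_i\Sigma^{1/2}u_i$, $i=1,\dots,n$, be i.i.d., with $u_i$ uniform on $\mathbb S^{p-1}$ and $r_i>0$ independent of $u_i$. We work under $H_0:\mu=0$. Put $U(x)=x/\|x\|$, $U(0)=0$, $U_i=U(X_i)$, and
$$
T_n=\Big\{\frac{2p}{n(n-1)}\Big\}^{1/2}\sum_{i<j}U_i^\top U_j,\qquad \pi_\Sigma(x)=\mathbb P(T_n>x).
$$
The function $\pi_\Sigma$ does not depend on the law of $r_i$. Zhao and Feng standardize with $\tau=\operatorname{tr}\{(\mathbb EU_1U_1^\top)^2\}$. We use its spherical value $1/p$ in both the statistic and its bootstrap copy, which leaves the test unchanged.

**Assumption 2.1.** As $n\to\infty$, $p\to\infty$ and $\eta:=\sqrt{p/n}\to0$. The points $x_n\ge0$ satisfy $x_n/\sqrt{n/2}\to\beta\in[0,\infty)$.

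A *list* is a vector $\gamma=(\gamma_1,\dots,\gamma_r)\in[0,1)^r$ that does not depend on $n$. Define
$$
\mathcal S_n(\gamma)=\{I_p+\eta W\operatorname{diag}(\gamma)W^\top:\ W\in\mathbb R^{p\times r},\ W^\top W=I_r\}.
$$
The list $(0)$ gives the identity. On these classes $\tau\sim1/p$, so $p=o(n)$ is exactly the condition $n\tau\to\infty$ of Zhao and Feng.

### 2.1 Null tail probabilities

Let $s=p+x_n\sqrt{2p(n-1)/n}$, $\Psi(t)=\mathbb P(\chi^2_p>t)$ and $\mathcal J(t)=(t-1-\log t)/2$.

**Theorem 2.2.** Suppose Assumption 2.1 holds.

(a) $\pi_I(x_n)=\{e^{-\beta^2/4}+o(1)\}\Psi(s)$.

(b) If $\beta<1$ and $\Sigma\in\mathcal S_n(\gamma)$, then
$$
\frac{\pi_\Sigma(x_n)}{\pi_I(x_n)}\to\prod_{a=1}^r\frac{e^{-\beta\gamma_a/2}}{\sqrt{1-\beta\gamma_a}} .
$$

(c) If $\Sigma\in\mathcal S_n(\gamma)$ has a single spike and $\beta\gamma>1$, then
$$
\liminf p^{-1}\log\{\pi_\Sigma(x_n)/\pi_I(x_n)\}\ge\mathcal J(\beta\gamma).
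$$

**Remark 2.3.** By (a), $\log\{1/\pi_I(x_n)\}=\{\beta/2+o(1)\}\sqrt{np}$. For $n=100$ and $p=20$, the value $\beta=1$ corresponds to $\Psi(s)\approx1.4\times10^{-6}$.

## 3 Wild Bootstrap

Let $\hat\mu$ minimize $\sum_i\|X_i-m\|$ over $m$, and put $\hat U_i=U(X_i-\hat\mu)$. With independent Rademacher variables $e_i$, define
$$
T_R^*=\Big\{\frac{2p}{n(n-1)}\Big\}^{1/2}\sum_{i<j}e_ie_j\hat U_i^\top\hat U_j,\qquad \hat\pi(x)=\mathbb P^*(T_R^*>x).
$$
Here $\mathbb P^*$ is conditional on the data, and there is no Monte Carlo error. The level-$\alpha$ test rejects when $T_n>\inf\{x:\hat\pi(x)\le\alpha\}$. We keep the inverse-moment condition of Zhao and Feng, which Gaussian data with scatter in $\mathcal S_n(\gamma)$ satisfy.

**Assumption 3.1.** With $\zeta_k=\mathbb E\|X_1\|^{-k}$, the ratio $\zeta_4/\zeta_1^4$ is bounded in $n$.

For $0\le\beta<1$, let
$$
\sigma_\beta^2=\sum_{k\ge2}\frac{\beta^{2k}}{2k}=-\frac12\log(1-\beta^2)-\frac{\beta^2}2 .
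$$

**Theorem 3.2.** Suppose Assumptions 2.1 and 3.1 hold with $\beta<1$. For every list $\gamma$ and every sequence $\Sigma\in\mathcal S_n(\gamma)$,
$$
\log\frac{\hat\pi(x_n)}{\pi_\Sigma(x_n)}\xrightarrow{d}N(-\sigma_\beta^2/2,\ \sigma_\beta^2).
$$
In particular, the ratio tends to one in probability when $x_n=o(\sqrt n)$.

The limit does not depend on $\gamma$. Thus the bootstrap tracks the factor in Theorem 2.2(b), although the spikes cannot be detected consistently.

For $\beta>1$, put
$$
\mathcal I(\beta)=\frac{\beta^2}4-\beta+\frac12\log\beta+\frac34=\int_1^\beta\frac{(t-1)^2}{2t}\,dt>0 .
$$

**Theorem 3.3.** Suppose Assumptions 2.1 and 3.1 hold with $\beta>1$ and $\Sigma=I_p$.

(a) $p^{-1}\log\{\hat\pi(x_n)/\pi_I(x_n)\}\le-\mathcal I(\beta)+o_P(1)$.

(b) If also $X_i\sim N(0,I_p)$ and $n=o(p^3)$, the test with nominal level $\alpha_n=\pi_I(x_n)$ has size at least $\alpha_n\exp[\{\mathcal I(\beta)-o(1)\}p]$.

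## 4 Lower Bounds

An estimator $\check\pi$ is any nonnegative, possibly randomized, function of $X_1,\dots,X_n$. It may use the radii and the knowledge that $\mu=0$. In this section $\mathbb P_\Sigma$ refers to $N(0,\Sigma)$ data.

**Theorem 4.1.** Suppose Assumption 2.1 holds.

(a) Let $0<\beta<1$, $t>0$ and $\varepsilon>0$. There are finitely many lists such that, with $\mathcal S_n$ the union of their classes, every sequence of estimators satisfies
$$
\limsup_n\inf_{\Sigma\in\mathcal S_n}\mathbb P_\Sigma\Big(\Big|\log\frac{\check\pi}{\pi_\Sigma(x_n)}\Big|\le t\Big)\le\mathbb P\{|N(0,\sigma_\beta^2)|\le t\}+\varepsilon .
$$

(b) Let $\beta>1$ and $0<c<\mathcal J(\beta)/2$. There are a single spike $\gamma<1$ and a constant $c_0>0$ such that every sequence of estimators satisfies
$$
\liminf_n\sup_{\Sigma\in\{I_p\}\cup\mathcal S_n(\gamma)}\mathbb P_\Sigma\Big(\Big|\log\frac{\check\pi}{\pi_\Sigma(x_n)}\Big|>cp\Big)\ge c_0 .
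$$

Theorem 3.2 shows that the bound in (a) is attained.

**Corollary 4.2.** For $0<\beta<1$, the estimator $\check\pi=e^{\sigma_\beta^2/2}\hat\pi(x_n)$ is asymptotically minimax. For every $t>0$ and every finite union $\mathcal S_n$ of classes, the infimum in Theorem 4.1(a) converges to $\mathbb P\{|N(0,\sigma_\beta^2)|\le t\}$.

**Remark 4.3.** The lower bounds persist in every model that contains these Gaussian laws. They concern estimation of the unconditional null law, which is what the bootstrap of Zhao and Feng aims at. They do not rule out conditional tests. Flipping the uncentred signs $U_i$ controls the size at every level, but its conditional tail is also subject to Theorem 4.1 when viewed as an estimator of $\pi_\Sigma$.

## 5 Conclusion

Near sphericity and for $1\ll p\ll n$, the Rademacher wild bootstrap is ratio-consistent for tail probabilities of size $\exp\{-o(\sqrt{np})\}$. After an explicit correction it remains minimax down to the scale $\exp(-\sqrt{np}/2)$. Beyond that scale no estimator is uniformly accurate, even up to a factor $e^{o(p)}$.

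We have not treated the boundary $\beta=1$, Gaussian multipliers, or $p\gtrsim n$. It would also be interesting to find the threshold for a general spectrum, and to decide whether the exponent $\mathcal I(\beta)$ is exact.

## 6 Appendix

### 6.1 Notation and standard facts

Put $N=\sqrt{np}$, so that $p=o(N)$, $N=o(n)$, $\eta N=p$ and $s/N\to\beta$. Write $\pi_0=\pi_I(x_n)$ and
$$
Y=\eta\sum_iU_i,\qquad Y^*=\eta\sum_ie_iU_i,\qquad \hat Y^*=\eta\sum_ie_i\hat U_i .
$$
Then $T_n>x_n$ if and only if $\|Y\|^2>s$. Likewise $T_R^*>x_n$ if and only if $\|\hat Y^*\|^2>s$, provided no $\hat U_i$ vanishes. The symbols $\mathbb P_0,\mathbb E_0$ refer to $N(0,I_p)$ data. Integrals $dv$ and $dw$ use the uniform probability on the sphere. Inequalities are asserted for large $n$.

**(F1)** For uniform $u$, $\mathbb Ee^{z^\top u}\le e^{\|z\|^2/(2p)}$. The density of a coordinate gives $\mathbb P(w^\top u>a)\ge cp^{-1/2}(1-a^2)^{(p-1)/2}$ for unit $w$ and $0\le a<1$. If $Z\in\mathbb R^d$ satisfies $\mathbb Ee^{z^\top Z}\le e^{\|z\|^2/2}$, integration over a Gaussian $z$ gives $\mathbb Ee^{t\|Z\|^2/2}\le(1-t)^{-d/2}$ for $0\le t<1$.

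**(F2)** The hazard rate of $\chi_p^2$ at $t$ lies between $\frac12-\frac p{2t}$ and $\frac12$. Hence $\Psi(t)\ge e^{-t/2}$. If $\beta>0$, then $\Psi(s+cp)=\Psi(s)e^{-cp/2+o(p)}$ for each fixed real $c$.

**(F3)** For $\Sigma\in\mathcal S_n(\gamma)$, we have $U_i=(1-\delta_i)\Sigma^{1/2}u_i$, where $1-\delta_i=(u_i^\top\Sigma u_i)^{-1/2}\le1$ is even in $u_i$. Thus $\mathbb Ee^{z^\top Y}\le e^{(1+\eta)\|z\|^2/2}$. Using (F1) with $t$ close to one, and then (F2), we get for each fixed $\delta>0$
$$
\mathbb P(\|Y\|^2>s+\delta N)\le e^{-\delta N/4}\Psi(s).\tag{6.1}
$$
The same bound holds for a standard Gaussian vector.

**(F4)** Under $\mathbb P_0$, let
$$
H_G=\eta^{-1}\Big(n^{-1}\sum_iX_iX_i^\top-I_p\Big),\qquad H=\eta^{-1}\Big(\eta^2\sum_iU_iU_i^\top-I_p\Big).
$$
The spectral distribution of $H_G$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). Gaussian singular value bounds give $\|H_G\|\le2+o_P(1)$ and $\mathbb E_0\|H_G\|^2\le C$ (Davidson and Szarek, 2001). Since $H=\mathbb E_0(H_G\mid U_1,\dots,U_n)$, also $\|H\|=O_P(1)$.

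**(F5)** Let $W,W'$ be independent uniform frames with fixed numbers of columns. For $a<1$, $\mathbb E\exp(ap\|W^\top W'\|_F^2/2)$ is bounded. To see this, write a Gaussian matrix as $G=W(G^\top G)^{1/2}$. Then $\mathbb E(G\mid W)=c_pW$ with $c_p^2/p\to1$, and Jensen's inequality reduces the claim to a chi-square moment. By the same representation and the central limit theorem, for independent frames $W_j$ the matrices $\sqrt pW_j^\top W_l$, $j<l$, converge jointly to independent standard Gaussian matrices, with all moments.

### 6.2 Proof of Theorem 2.2(a)

**Lemma 6.1.** Let $g_m$ be the ratio of the density of $\sqrt{p/m}\sum_{i\le m}u_i$ to the $N(0,I_p)$ density $\phi$. For fixed $K$, uniformly in $n/4\le m\le n$ and $\|y\|^2\le KN$,
$$
g_m(y)=\exp\{-\|y\|^4/(4mp)+o(1)\}.
$$

*Proof.* Put $\nu=p/2-1$, and let $j_k$ be the positive zeros of the Bessel function $J_\nu$. For complex $z$ and $\varrho^2=-z^\top z$, the following formulas are classical (Watson, 1944):
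$$
\mathbb Ee^{z^\top u}=\Gamma(\nu+1)(2/\varrho)^\nu J_\nu(\varrho)=\prod_k(1-\varrho^2/j_k^2),
$$
$$
\sum_k j_k^{-2}=\frac1{2p},\qquad\sum_k j_k^{-4}=\frac1{2p^2(p+2)}.
$$
Let $d_k=p/(mj_k^2)$ and $\Theta(\omega)=\prod_k\{(1+d_k\omega)e^{-d_k\omega}\}^m$. Fourier inversion along $y+it$ gives
$$
g_m(y)=\int\Theta(\omega)\phi(t)\,dt,\qquad \omega=\|y\|^2-\|t\|^2+2iy^\top t .
$$
Integrability is checked below. We have $m\sum d_k^2=1/\{2m(p+2)\}$, $|\omega|\le\|y\|^2+\|t\|^2$ and $|(1+z)e^{-z}|\le e^{|z|^2/2}$. Hence $|\Theta(\omega)|\le C\exp\{\|t\|^4/(2mp)\}$. Split the integral into three ranges.

If $\|t\|^2\le16p$, then $\omega=\|y\|^2+o(N)$ and $\max_kd_k|\omega|=O(n^{-1/2})$. So $\log\Theta(\omega)=-\|y\|^4/(4mp)+o(1)$, and this range has $\phi$-probability tending to one.

If $16p<\|t\|^2\le mp/2$, then $|\Theta|\le Ce^{\|t\|^2/4}$. The contribution is at most $Ce^{-2p}\int e^{3\|t\|^2/8}\phi(t)\,dt=Ce^{-2p}2^p\to0$.

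If $\|t\|^2=a^2mp/2$ with $a>1$, take $\varrho^2=-p\omega/m$ with $\operatorname{Re}\varrho>0$. Then $|\varrho|\ge ap/2$ and $|\operatorname{Im}\varrho|\le\sqrt{p/m}\,\|y\|=o(p)$. Schläfli's integral,
$$
J_\nu(\varrho)=\frac1\pi\int_0^\pi\cos(\nu\theta-\varrho\sin\theta)\,d\theta-\frac{\sin\nu\pi}\pi\int_0^\infty e^{-\varrho\sinh\theta-\nu\theta}d\theta,
$$
gives $|J_\nu(\varrho)|\le2e^{|\operatorname{Im}\varrho|}$. By Stirling's formula,
$$
|\Gamma(\nu+1)(2/\varrho)^\nu J_\nu(\varrho)|\le e^{o(p)}\{2/(ea)\}^\nu\le(0.8/a)^\nu .
$$
Thus $|\Theta(\omega)|\phi(t)\le(0.8/a)^{m\nu}$. The contribution is at most $C(mp)^{p/2}0.8^{m\nu}\to0$. ∎

Apply Lemma 6.1 on $s<\|y\|^2\le s+\delta N$ and (6.1) beyond it. Letting $\delta\downarrow0$ proves Theorem 2.2(a). ∎

Fix $K=\beta+2$ from now on. Lemma 6.1 and (F2) also show that, under $\mathbb P_0$,
$$
\text{the density of }\|Y\|^2\text{ at }t\le KN\text{ is at most }C\pi_0e^{|t-s|/2}.\tag{6.2}
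$$

### 6.3 Proof of Theorem 2.2(b)

Here $\beta<1$. A *shell* is a set $\{y:|\|y\|^2/N-\beta|\le\delta_n\}$ with $\delta_n\to0$. For a function $F$, write $\bar F=\mathbb E^*F(Y^*)$.

**Lemma 6.2.** Let $F,F'\ge0$ be radial functions that vanish outside a shell and are bounded by $e^{o(n)}$. If $\mathbb E_0F(Y)=\mathbb E_0F'(Y)=1$, then $\mathbb E_0\bar F\bar F'\to e^{\sigma_\beta^2}$. Consequently $\mathbb E_0(\bar F-\bar F')^2\to0$.

*Proof.* By symmetry, $\mathbb E_0\bar F\bar F'=\mathbb E_0F(Y)F'(Y^*)$. Let $q=n^{-1}\sum e_i$, and fix $\varepsilon\le1/2$ with $\beta/(1-\varepsilon^2)<1$. The event $|q|>\varepsilon$ contributes at most $e^{o(n)-n\varepsilon^2/2}$.

For $|q|\le\varepsilon$, split the sample by the sign of $e_i$ into groups of sizes $m_\pm=n(1\pm q)/2$. The joint density of $(Y,Y^*)$ at $(y,y')$, divided by the product of its marginals, is $\mathcal M\mathcal R$, where
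$$
\mathcal M=(1-q^2)^{-p/2}\exp\Big\{\frac{2qy^\top y'-q^2(\|y\|^2+\|y'\|^2)}{2(1-q^2)}\Big\},
$$
$$
\mathcal R=\frac{g_{m_+}(y_+)g_{m_-}(y_-)}{g_n(y)g_n(y')},\qquad y_\pm=\frac{y\pm y'}{\sqrt{2(1\pm q)}} .
$$
We therefore need the limit of $\mathbb E(\mathcal M\mathcal R;|q|\le\varepsilon)$, where $q,y,y'$ are independent and $y,y'$ have densities $Fg_n\phi$ and $F'g_n\phi$.

The cosine $\rho$ between $y$ and $y'$ is distributed as a coordinate of $u$. So $(\sqrt nq,\sqrt p\rho)$ converges to a pair $(Z_1,Z_2)$ of independent standard normals, and $\|y_\pm\|^2/N\to\beta$ in probability. By Lemma 6.1, $\mathcal R$ is bounded and tends in probability to $e^{-\beta^2/2}$. Also $\mathcal M\xrightarrow de^{\beta Z_1Z_2}$.

For some $a<1$ we have $\mathcal M\le\exp\{a(nq^2+p\rho^2)/2\}$, which is uniformly integrable by (F1). The limit is thus $e^{-\beta^2/2}(1-\beta^2)^{-1/2}=e^{\sigma_\beta^2}$. Applying this to the pairs $(F,F)$, $(F,F')$ and $(F',F')$ gives the last claim. ∎

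Let $\xi_1,\xi_2,\dots$ be independent standard normals. For $h\in\ell^2$, put $\Lambda(h)=\exp(\sum_kh_k\xi_k-\|h\|^2/2)$. Define $h(\gamma),b\in\ell^2$ by
$$
h_k(\gamma)=\frac{\sum_a\gamma_a^k}{\sqrt{2k}},\qquad b_1=0,\qquad b_k=\frac{\beta^k}{\sqrt{2k}}\quad(k\ge2).
$$
Then $\|b\|^2=\sigma_\beta^2$.

Let $L_\gamma$ be the likelihood ratio of the sample under $N(0,I_p+\eta\Delta)$ against $\mathbb P_0$, averaged over $\Delta=W\operatorname{diag}(\gamma)W^\top$ with $W$ uniform. Let $R_n=\mathbb P^*(\|Y^*\|^2>s)/\pi_0$.

**Lemma 6.3.** Under $\mathbb P_0$, jointly for any finite family of lists,
$$
(R_n,(L_\gamma)_\gamma)\xrightarrow d(\Lambda(b),(\Lambda(h(\gamma)))_\gamma).
$$
Moreover, $\mathbb E_0L_\gamma^2\to e^{\|h(\gamma)\|^2}$.

*Proof.* **Step 1: polynomial versions.** Consider two kinds of random function:

- $\psi(X)=X^\top\Delta X-\operatorname{tr}\Delta$, to which we attach $h=h(\gamma)$;
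- $\psi(X)=\beta_n\{p(w^\top U(X))^2-1\}$, with $w$ uniform and $\beta_n\to\beta$, to which we attach $h=b$. We regard this as having the list $(\beta)$ and the frame $w$.

Define
$$
Z(t)=\mathbb E_\psi\prod_i\{1+t\eta\psi(X_i)/2\}=\sum_kt^kD_k .
$$
The $D_k$ are orthogonal. For finitely many such polynomials $Z_j$, with repetitions allowed and independent $\psi_j$,
$$
\mathbb E_0\prod_jZ_j(t_j)=\mathbb E\Big(1+\frac1n\sum_{|S|\ge2}m_S\prod_{j\in S}t_j\Big)^n,\qquad m_S=n(\eta/2)^{|S|}\,\mathbb E_X\prod_{j\in S}\psi_j(X).\tag{6.3}
$$

Consider a pair with lists $\gamma,\gamma'$. Gaussian and spherical fourth moments, with (F5), give
$$
m_{jl}\xrightarrow d\frac12\sum_{a,a'}\gamma_a\gamma'_{a'}(G_{aa'}^2-\iota).
$$
Here $\iota=0$ if both functions are of the first kind, and $\iota=1$ otherwise. The $G_{aa'}$ are standard normals, independent within and across pairs. All moments converge.

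For $|S|\ge3$, expand each $\psi_j$ into rank-one terms and use Wick's formula. If all functions are of the first kind, the result is homogeneous of degree $|S|$ in the inner products between columns of different frames. Functions of the second kind change the coefficients of this polynomial by $O(1/p)$, because $\|X\|$ and $U(X)$ are independent. With $\rho$ the largest of these inner products in absolute value, $|m_S|\le C\eta(1+p\rho^2)$. This tends to zero in every $L^k$.

Hence (6.3) converges coefficient by coefficient to
$$
\prod_{j<l}\exp\Big\{\sum_k(t_jt_l)^kh_{jk}h_{lk}\Big\}=\mathbb E\prod_j\Lambda\big((t_j^kh_{jk})_k\big).
$$
Each coefficient of the formal series $\log Z_j(t)$ is a fixed polynomial in the coefficients of $Z_j(t)$. The joint moments of these coefficients therefore converge to those of the Gaussian variables in $\log\Lambda((t^kh_{jk})_k)$. So they converge in distribution, and so do the $D_k$.

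Finally, take two copies of the same $Z$. By (F5), $\sum_kt^{2k}\mathbb E_0D_k^2\le\mathbb Ee^{t^2m_{12}}$ is bounded for some $t>1$. The tails of $\sum D_k$ are thus uniformly small in $L^2$. It follows that $Z_j(1)\xrightarrow d\Lambda(h_j)$ jointly, and that $\mathbb E_0Z_j(1)^2\to e^{\|h_j\|^2}$.

**Step 2: Gaussian likelihood ratios.** The likelihood ratio of one observation equals $1+\eta\psi/2$, with $\psi$ of the first kind, plus a term orthogonal to all polynomials of degree at most two. Hence $\mathbb E_0L_\gamma Z(1)=\mathbb E_0Z(1)^2$. Also, by (F5),
$$
\mathbb E_0L_\gamma^2=\mathbb E\det(I_p-\eta^2\Delta\Delta')^{-n/2}=\mathbb Ee^{\{1+O(\eta^2)\}m_{12}}\to e^{\|h(\gamma)\|^2}.
$$
So $L_\gamma-Z(1)\to0$ in $L^2$.

**Step 3: a smooth version of $R_n$.** Put $\kappa=\eta\sqrt s$, $M=\mathbb E\cosh(\kappa w^\top u)$, $f_w(u)=\cosh(\kappa w^\top u)/M$ and $V=\int\prod_if_w(U_i)\,dw$. The variable $\sqrt pw^\top u$ is sub-Gaussian, and $\kappa^2/p=\{\beta+o(1)\}\eta$. Taylor expansion gives
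$$
f_w(u)=1+\tfrac12\eta\beta_n\{p(w^\top u)^2-1\}+\tilde f_w(u),\qquad\beta_n\to\beta,
$$
where $\tilde f_w$ contains only spherical harmonics of degree at least four and $\|\tilde f_w\|_2=O(\eta^2)$.

By the Funk–Hecke formula, $\mathbb E\tilde f_w\tilde f_{w'}=\sum_{k\ge4}a_kP_k(\rho)$. Here $\rho=w^\top w'$, $a_k\ge0$, $\sum a_k=O(\eta^4)$, and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. Laplace's formula states that $P_k(\rho)=\mathbb E(\rho+i\sqrt{1-\rho^2}\,T)^k$, where $T$ is a coordinate of a uniform vector on $\mathbb S^{p-2}$. It gives $|P_k(\rho)|\le\rho^2+1/(p-1)$ for $k\ge2$. Thus $n|\mathbb E\tilde f_w\tilde f_{w'}|\le C\eta^2(p\rho^2+1)$.

With $Z$ of the second kind, (F5) now gives $\mathbb E_0V^2\to e^{\sigma_\beta^2}$, while $\mathbb E_0VZ(1)=\mathbb E_0Z(1)^2$. So $V-Z(1)\to0$ in $L^2$.

**Step 4: $R_n-V\to0$ in $L^1$.** We have $R_n=\bar F$ and $V=\bar F'$, where
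$$
F(y)=\mathbf 1\{\|y\|^2>s\}/\pi_0,\qquad F'(y)=M^{-n}\int e^{\sqrt s\,w^\top y}dw .
$$
Under $F(Y)\,d\mathbb P_0$, $\|Y\|^2/N\to\beta$ in probability by (6.1).

Under $F'(Y)\,d\mathbb P_0$ and given $w$, the $U_i$ are i.i.d. with density $e^{\kappa w^\top u}/M$ and mean $\{1+o(1)\}\kappa w/p$. So $Y$ has mean $\{1+o(1)\}\sqrt s\,w$ and total variance at most $p$. Again $\|Y\|^2/N\to\beta$ in probability.

Restrict $F$ and $F'$ to a sufficiently wide shell and renormalize. The resulting functions $F_1,F_1'$ are bounded by $e^{O(N)}$, and $\bar F-\bar F_1$ and $\bar F'-\bar F'_1$ tend to zero in $L^1$. Lemma 6.2 completes the proof. ∎

We now prove Theorem 2.2(b). By rotation invariance, $\pi_\Sigma(x_n)/\pi_0=\mathbb E_0F(Y)L_\gamma$. By (6.1), the shell can be widened so that this equals $\{1+o(1)\}\mathbb E_0F_1(Y)L_\gamma+o(1)$. Since $L_\gamma$ is even in each $X_i$, we may replace $F_1(Y)$ by $\bar F_1$.

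Now $\bar F_1$ is bounded in $L^2$ by Lemma 6.2, and $L_\gamma^2$ is uniformly integrable by Lemma 6.3. Their product is therefore uniformly integrable, and
$$
\pi_\Sigma(x_n)/\pi_0\to\mathbb E\Lambda(b)\Lambda(h(\gamma))=e^{\langle b,h(\gamma)\rangle}.\tag{6.4}
$$
Summing the series $\langle b,h(\gamma)\rangle$ gives the stated product. ∎

### 6.4 Proof of Theorem 2.2(c)

**Lemma 6.4.** Let $Z$ be a sum of $n$ independent vectors of norm at most $3\eta$. Let $s'/N\to\beta>0$, $\lambda^2=s'-p$ and $\mathcal K_v(\lambda)=\log\mathbb Ee^{\lambda v^\top Z}$. Suppose $\mathcal K_v''(\lambda)\ge1/2$ for every unit vector $v$. Then, uniformly over such $Z$,
$$
\mathbb P(\|Z\|^2>s')\le e^{o(p)}\Psi(s')\int e^{\mathcal K_v(\lambda)-\lambda^2/2}\,dv .
$$

*Proof.* Tilt the law by $e^{\lambda v^\top Z}$. By the Berry–Esseen theorem, $v^\top Z$ then falls in any interval of length $1/\lambda$ with probability at most $C(1/\lambda+\eta)\le C\sqrt p/\lambda$. Summing over consecutive intervals gives
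$$
\mathbb P(v^\top Z>\lambda)\le C\sqrt p\,\lambda^{-1}e^{\mathcal K_v(\lambda)-\lambda^2}.
$$
If $\|z\|^2>s'$, the set $\{v:v^\top z>\lambda\}$ has measure at least $cp^{-1/2}(p/s')^{(p-1)/2}$, by (F1). Integrate over $v$, and use
$$
\Psi(s')\ge\frac{(s'/2)^{p/2-1}e^{-s'/2}}{\Gamma(p/2)}=e^{o(p)}(s'/p)^{p/2-1}e^{-\lambda^2/2}.\qquad∎
$$

Let $\Sigma=I_p+\eta\gamma ww^\top$. In (F3) we have $0\le\delta_i\le\eta(w^\top u_i)^2$. Put $Y_0=\eta\sum u_i$ and $D=\eta\sum\delta_iu_i$. Then $Y=\Sigma^{1/2}(Y_0-D)$, so
$$
\|Y\|^2\ge Y_0^\top\Sigma Y_0-2Y_0^\top\Sigma D .
$$
For small $\varepsilon>0$, set $a=1-1/(\beta\gamma)$, $s_1=s-(\beta\gamma a-3\varepsilon)p$, and
$$
B=\{\|Y_0\|^2>s_1,\ (w^\top Y_0)^2\ge a\|Y_0\|^2\}.
$$
On $B$, $Y_0^\top\Sigma Y_0\ge s_1(1+\eta\gamma a)=s+3\varepsilon p+o(p)$. Thus $\|Y\|^2>s$ on $B\cap\{Y_0^\top\Sigma D\le\varepsilon p\}$. The length and direction of $Y_0$ are independent. So Theorem 2.2(a), (F1) and (F2) give
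$$
\mathbb P(B)\ge\pi_0\exp[\{\mathcal J(\beta\gamma)-3\varepsilon/2+o(1)\}p].
$$

It remains to bound the probability of $B\cap\{Y_0^\top\Sigma D>\varepsilon p\}$. For fixed $t>0$, on this event $Z=Y_0+t\Sigma D$ satisfies $\|Z\|^2>s':=s_1+2t\varepsilon p$.

For unit $v$, $\sqrt n\,v^\top Z$ is a sum of $n$ i.i.d. copies of $\sqrt pv^\top(I_p+t\delta_1\Sigma)u_1$. This variable is symmetric and has variance $1+O(t\eta/p)$. Once $t\eta\le1$, it is sub-Gaussian with an absolute constant. Since $\lambda^2/n\to0$, we get $\mathcal K_v''(\lambda)\to1$ uniformly in $v$, and
$$
\mathcal K_v(\lambda)-\lambda^2/2\le O(t\lambda^2\eta/p)+C\lambda^4/n\le C'p,
$$
with $C'$ independent of $t$. Lemma 6.4 and (F2) bound the probability by $\pi_0e^{(C''-t\varepsilon)p}$, with $C''$ independent of $t$. For large $t$ this is $o\{\mathbb P(B)\}$. Let $\varepsilon\downarrow0$. ∎

### 6.5 Proof of Theorem 3.2

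Put $v_i=1/(\zeta_1\|X_i\|)$. Let $\mathcal E_B$ be the event
$$
\sum v_i\ge n/2,\qquad\sum v_i^4\le Bn,\qquad\Big\|\sum U_iU_i^\top\Big\|\le2n/p,\qquad\Big\|\sum U_i\Big\|^2\le Bn .
$$
Assumption 3.1, (F3) and (F4) give $\limsup\mathbb P(\mathcal E_B^c)\le C/B$. The next lemma holds for any $\beta$.

**Lemma 6.5.** On $\mathcal E_B$, no $\hat U_i$ vanishes. Let $\tilde X_i=e_iX_i$. There is $\varepsilon_n=C(B,K)\sqrt\eta$ such that, whenever $\|Y^*\|^2\le KN$ and $t\ge0$,
$$
\mathbb P\big(\mathcal E_B,\ \big|\|\hat Y^*\|^2-\|Y^*\|^2\big|\ge t\ \big|\ \tilde X_1,\dots,\tilde X_n\big)\le2e^{-t/\varepsilon_n}.
$$

*Proof.* We first locate the median on $\mathcal E_B$. The vector $\zeta_1\hat\mu$ minimizes the convex function $\sum v_i^{-1}(\|U_i-v_i\theta\|-1)$, which vanishes at $\theta=0$. For unit $u$ and $\|z\|\le1/2$,
$$
\|u-z\|\ge1-u^\top z+\{\|z\|^2-(u^\top z)^2\}/3 .
$$
On the sphere $\|\theta\|=7\sqrt{B/n}$, we have $\max_iv_i\|\theta\|\to0$ and $\sum v_i(U_i^\top\theta)^2\le Cnp^{-1/2}\|\theta\|^2$. There the function is at least $-7B+49B/6-o(1)>0$. So $\theta:=\zeta_1\hat\mu$ satisfies $\|\theta\|\le C/\sqrt n$, and $\hat\mu$ is not a data point.

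Write $\hat U_i=c_i(U_i-v_i\theta)$. Then
$$
c_i=1+v_iU_i^\top\theta+O(v_i^2/n),\qquad|c_i-1|\le Cv_i/\sqrt n .
$$
The equation $\sum\hat U_i=0$ reads $\theta\sum c_iv_i=\sum c_iU_i$. Also $\sum c_iv_i\ge n/3$ and $\|\sum(c_i-1)U_i\|\le C\sqrt{n/p}$. With $\bar U=n^{-1}\sum U_i$, this gives
$$
\theta=a\bar U+d,\qquad0<a\le3,\qquad\|d\|\le C/N .\tag{6.5}
$$

Now condition on the $\tilde X_i$. The $e_i$ remain independent Rademacher variables. The quantities $\tilde U_i=e_iU_i$, $v_i$ and $Y^*$ are fixed. So are the first three conditions of $\mathcal E_B$, which we may assume to hold. With $\mathbf B=\sum e_iv_i\tilde U_i\tilde U_i^\top$, we have on $\mathcal E_B$
$$
D:=\hat Y^*-Y^*=\eta\Big[\mathbf B\theta-\Big\{\sum e_iv_i+O(\sqrt n)\Big\}\theta+d'\Big],\qquad\|d'\|\le C/\sqrt p .
$$
Let $w$ be a unit vector with $Y^*=\|Y^*\|w$, and put
$$
A_1=\frac{|\sum e_iv_i|}{\sqrt n},\qquad A_2=N|w^\top\bar U|,\qquad A_3=\frac{\|\mathbf B\|_F}{\sqrt n},\qquad A_4=\sqrt p\,|w^\top\mathbf B\bar U| .
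$$
By (6.5),
$$
\sqrt n|w^\top D|\le C\{A_4+A_3+(1+A_1)(1+A_2)\},\qquad\|D\|\le C\eta(1+A_1+A_3).
$$
Since $\|Y^*\|/\sqrt n\le\sqrt{K\eta}$,
$$
\big|\|\hat Y^*\|^2-\|Y^*\|^2\big|\le C\sqrt\eta\,(1+A_1^2+A_2^2+A_3^2+A_4).
$$

We have $\mathbb EA_1^2=\mathbb EA_3^2=n^{-1}\sum v_i^2\le C$ and $\mathbb EA_2^2\le2$. Also $A_4=|\sum_{i,j}a_{ij}e_ie_j|$, with $a_{ij}=\sqrt p\,n^{-1}v_i(w^\top\tilde U_i)(\tilde U_i^\top\tilde U_j)$. The operator norm condition gives $\sum a_{ij}^2\le C$ and $\sum|a_{ii}|\le C$, so $\mathbb EA_4\le C$.

Each of $A_1^2,A_2^2,A_3^2,A_4$ is the absolute value of a polynomial of degree at most two in the $e_i$. For such a polynomial $Q$, Bonami's inequality gives $\|Q\|_k\le Ck\|Q\|_1$ for all $k\ge2$ (O'Donnell, 2014, Chapter 9). Their sum is therefore sub-exponential with a bounded constant. ∎

Let $\mathcal G$ be the $\sigma$-field generated by the unordered pairs $\{X_i,-X_i\}$. On $\mathcal E_B$, the difference $|\hat\pi(x_n)-\pi_0R_n|$ is at most the $\mathbb P^*$-probability that exactly one of $\|\hat Y^*\|^2$ and $\|Y^*\|^2$ exceeds $s$. By Lemma 6.5,
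$$
\mathbb E\big(\mathbf 1_{\mathcal E_B}|\hat\pi(x_n)/\pi_0-R_n|\ \big|\ \mathcal G\big)\le\Gamma_n:=\pi_0^{-1}\mathbb E^*\Big[2e^{-|\|Y^*\|^2-s|/\varepsilon_n}+\mathbf 1\{\|Y^*\|^2>KN\}\Big].
$$
By (6.1) and (6.2), $\mathbb E_0\Gamma_n\to0$.

Both $\Gamma_n$ and $R_n$ are rotation-invariant functions of the signs. Their laws under $\Sigma\in\mathcal S_n(\gamma)$, for any radial law, are thus their laws under $L_\gamma\,d\mathbb P_0$. Since $L_\gamma$ is bounded in $L^2$, $\Gamma_n\to0$ in probability under $\Sigma$. Letting $B\to\infty$ gives $\hat\pi(x_n)/\pi_0-R_n\to0$ in probability.

By Lemma 6.3 and Le Cam's third lemma, under $\Sigma$,
$$
\log R_n\xrightarrow dN\big(\langle b,h(\gamma)\rangle-\sigma_\beta^2/2,\ \sigma_\beta^2\big).
$$
Subtracting the logarithm of (6.4) proves the theorem. ∎

### 6.6 Proof of Theorem 3.3

**(a)** Fix $\delta>0$ and put $s'=s-\delta p$. By Lemma 6.5 and (6.2),
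$$
\mathbb P(\mathcal E_B,\ \|\hat Y^*\|^2>s,\ \|Y^*\|^2\le s')\le C\pi_0\int_{\delta p}^\infty e^{t/2-t/\varepsilon_n}dt .
$$
This is $o(\pi_0e^{-Ap})$ for every fixed $A$. By Markov's inequality, it suffices to bound $\mathbb P^*(\|Y^*\|^2>s')$. This depends only on the signs, so we may work under $\mathbb P_0$.

We apply Lemma 6.4 conditionally on the data. With $t_i=\sqrt pv^\top U_i$,
$$
\mathcal K_v(\lambda)=\sum_i\log\cosh(\lambda t_i/\sqrt n).
$$
For bounded Lipschitz $\varphi$, symmetrization and contraction give
$$
\mathbb E_0\sup_v\Big|n^{-1}\sum_i\varphi(t_i)-\mathbb E_0\varphi(t_1)\Big|\le C_\varphi\eta .
$$
Moreover, $t_1$ is asymptotically standard normal. Taking $\varphi$ to be a compactly supported minorant of $t^2$ shows that $\inf_v\mathcal K_v''(\lambda)\ge1/2$ with probability tending to one.

The function $z^2/2-\log\cosh z$ increases in $|z|$ and is asymptotic to $z^4/12$ at zero. Take $\varphi(t)=\min(|t|,A)^4$ and let $A\to\infty$. Using (F4), we obtain, uniformly in $v$,
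$$
\mathcal K_v(\lambda)-\lambda^2/2\le\tfrac12\beta p\,v^\top Hv-\tfrac14\beta^2p+o_P(p).
$$

Let $\Phi(H)=p^{-1}\log\int e^{\beta pv^\top Hv/2}dv$. For positive definite $\mathbf A$ we have $\int(v^\top\mathbf Av)^{-p/2}dv=(\det\mathbf A)^{-1/2}$. Also $e^{-\beta a}\le1/(e\beta a)$ for $a>0$. So for $z>\|H_G\|$,
$$
\Phi(H_G)\le\frac{\beta z}2-\frac12\log(e\beta)-\frac1{2p}\log\det(zI_p-H_G).
$$
The semicircle integral of $\log(2-x)$ is $1/2$. Using (F4) and letting $z\downarrow2$ gives
$$
\Phi(H_G)\le\Phi_0+o_P(1),\qquad\Phi_0=\beta-\tfrac12\log\beta-\tfrac34 .
$$

The function $(\Phi-\Phi_0)_+$ is convex, and $|\Phi(H_G)|\le\beta\|H_G\|/2$. Jensen's inequality and (F4) give
$$
\mathbb E_0\{\Phi(H)-\Phi_0\}_+\le\mathbb E_0\{\Phi(H_G)-\Phi_0\}_+\to0 .
$$
Since $\beta^2/4-\Phi_0=\mathcal I(\beta)$, Lemma 6.4 and (F2) yield
$$
\mathbb P^*(\|Y^*\|^2>s')\le\pi_0\exp[\{\delta/2-\mathcal I(\beta)+o_P(1)\}p].
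$$
Let $\delta\downarrow0$ and $B\to\infty$.

**(b)** Fix a small $\varepsilon>0$. Let $x_n'$ be the threshold corresponding to $s_1=s-2\{\mathcal I(\beta)-\varepsilon\}p$. By part (a), Theorem 2.2(a) and (F2), $\mathbb P_0\{\hat\pi(x_n')\le\alpha_n\}\to1$. The test rejects on
$$
A=\{\hat\pi(x'_n)\le\alpha_n\}\cap\{\|Y\|^2>s_1\}.
$$
Let $\mathbb Q$ be the mixture in which $X_i\sim N(m,I_p)$, with $m=\lambda w/\sqrt n$, $w$ uniform and $\lambda^2=s_1-p+\varepsilon p$. The function $\hat\pi$ is translation invariant. So the first event in $A$ has the same probability under $\mathbb Q$ as under $\mathbb P_0$.

Put $G=n^{-1/2}\sum X_i$. Since $n=o(p^3)$, we have $\lambda=o(p)$. Hence $\|G\|^2=s_1+\varepsilon p+o_P(p)$ under $\mathbb Q$.

Given $w$, the vector $Y-G=n^{-1/2}\sum(\sqrt p-\|X_i\|)U_i$ has bounded total variance. The standard noncentral chi-square identity gives
$$
\sqrt p\,\mathbb EU_1=m\sqrt p\,\mathbb E\{\chi^2_{p+2}(\|m\|^2)\}^{-1/2}=m\{1+O(1/p)\}.
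$$
So the mean of $Y-G$ has norm $O(\lambda/p)$. Thus $\|Y-G\|=O_P(1)$ and $\|Y\|^2=\|G\|^2+o_P(p)$. With $s_2=s_1+2\varepsilon p$, it follows that $\mathbb Q(A,\|G\|^2\le s_2)\to1$.

The ratio $d\mathbb Q/d\mathbb P_0$ is an increasing function of $\|G\|$ with mean one. It is therefore at most $1/\Psi(s_2)$ on $\{\|G\|^2\le s_2\}$. We conclude that
$$
\mathbb P_0(A)\ge\{1-o(1)\}\Psi(s_2)=\alpha_n\exp[\{\mathcal I(\beta)-2\varepsilon+o(1)\}p].
$$
Let $\varepsilon\downarrow0$. ∎

### 6.7 Proof of Theorem 4.1

**(a)** The set $\mathcal H$ of all vectors $h(\gamma)$ is closed under addition, because lists can be concatenated. We claim that the additive group $\mathcal H-\mathcal H$ is dense in $\ell^2$.

For a single spike, $\gamma\mapsto h(\gamma)$ is analytic. With $\mathbf e_k$ the $k$th coordinate vector, as $\delta\downarrow0$,
$$
\sum_{j=0}^k(-1)^{k-j}\binom kjh(j\delta)=\frac{k!\,\delta^k}{\sqrt{2k}}\mathbf e_k+O(\delta^{k+1}).
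$$
Integer multiples of these group elements approximate every real multiple of $\mathbf e_k$. This proves the claim.

Write $\sigma=\sigma_\beta$. Fix a small $\delta>0$ and a large integer $J$. For $j=1,\dots,J$, choose $d_j=h_j'-h_j''$, with $h_j',h_j''\in\mathcal H$, as close as we wish to $j\delta b/\sigma^2$. Put $h_0=\sum_jh_j''$. Then $h_0+d_j=h(\gamma^{(j)})$ for some list $\gamma^{(j)}$.

By (6.4), the value of $\log\{\pi_\Sigma(x_n)/\pi_0\}$ on the $j$th class is eventually within $\delta/4$ of $\langle b,h_0\rangle+j\delta$. An estimate can thus be within $t$ of the target only for indices $j$ in a block of at most $m=\lfloor2t/\delta\rfloor+2$ consecutive indices.

Average over $j$ and over $W$. The infimum in the theorem is then at most
$$
\frac1J\mathbb E_0\max_{\mathcal B}\sum_{j\in\mathcal B}L_{\gamma^{(j)}}\ \longrightarrow\ \frac1J\mathbb E\max_{\mathcal B}\sum_{j\in\mathcal B}\Lambda(h_0+d_j)=\frac1J\mathbb E\max_{\mathcal B}\sum_{j\in\mathcal B}\Lambda(d_j),
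$$
where $\mathcal B$ ranges over these blocks. The limit follows from Lemma 6.3, and the equality from the Cameron–Martin formula.

The map $\Lambda$ is continuous from $\ell^2$ to $L^1$. So the last expression can be made arbitrarily close to its value at $d_j=j\delta b/\sigma^2$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, that value is
$$
\frac1J\int\max_{\mathcal B}\sum_{j\in\mathcal B}\phi_\sigma(y-j\delta)\,dy .
$$
By Riemann sums, $\delta\sum_{j\in\mathcal B}\phi_\sigma(y-j\delta)\le\mathbb P\{|N(0,\sigma^2)|\le t\}+O(\delta)$, uniformly in $y$ and $\mathcal B$. This bounds the contribution of $y\in[0,J\delta]$. The remaining contribution is at most $J^{-1}\sum_j\mathbb P\{N(j\delta,\sigma^2)\notin[0,J\delta]\}$, which tends to zero as $J\to\infty$. Choose first $\delta$, then $J$, then the $d_j$.

**(b)** Choose $\gamma\in(1/\beta,1)$ with $\mathcal J(\beta\gamma)>2c$. The bound $\mathbb E_0L_\gamma^2\le C$ from Step 2 of Lemma 6.3 does not involve $\beta$. Let $A=\{\log(\check\pi/\pi_0)>cp\}$.

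If $\mathbb P_0(A)\ge1/(4C)$, the estimator fails at $\Sigma=I_p$ with at least that probability. Otherwise, the Cauchy–Schwarz inequality gives $\mathbb E_0L_\gamma\mathbf 1_A\le1/2$. So $\mathbb P_\Sigma(A^c)\ge1/2$ for some $\Sigma\in\mathcal S_n(\gamma)$. On $A^c$, Theorem 2.2(c) gives
$$
\log\{\check\pi/\pi_\Sigma(x_n)\}\le\{c-\mathcal J(\beta\gamma)+o(1)\}p<-cp .
$$
Take $c_0=\min\{1/2,1/(4C)\}$. ∎
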